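\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Shared Noise and Link Curvature in\\ Delayed Generalised Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
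Delay adds only a horizon-independent term to the regret of a generalised linear bandit, provided that the rewards awaiting delivery are conditionally independent. However, a reward is often late because it is still being determined, and rewards that are pending together are then exposed to the same events. We ask what delay costs when the noise is only assumed to be centred given the observed past. The answer involves the curvature $M_\mu$ of the link function, which is irrelevant under independence. In dimension $d$, with horizon $T$ and constant delay $\tau\ge d$, the minimax regret for the worst link of curvature at most $M_\mu$ is
\[
\min\Big\{T,\;\; d\sqrt{\tau T},\;\; \sqrt{d\tau T}+M_\mu\min\big\{\sqrt{d\tau T},\,d^{3/2}\tau\big\}\Big\},
\]
up to logarithms and an arbitrarily small power of $d$. A known link with slope between $1/2$ and $2$ can therefore be harder than the identity by a factor of almost $\sqrt d$. For linear and logistic bandits we also determine the minimax regret, up to logarithms, for every delay distribution. It is $\min\{T,\sqrt{d\,n_dT}\}$, where $n_d$ is the least $n$ with $n\Prob(\tau\le n)\ge d$, and it is attained without knowing the distribution.
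\end{abstract}

\section{Introduction}
A bandit learner rarely sees the result of a decision straight away. In many applications, the reason is that the result does not exist yet. The thirty-day return on an investment, or the retention of a customer over a month, is determined while the learner waits. Decisions taken on consecutive days are then exposed to nearly the same events. Their errors can be unpredictable from everything observed so far and still be strongly correlated with one another. Econometricians know this as the problem of overlapping observations \citep{Hansen1980}.

For generalised linear bandits with stochastic delays, \citet{Zhou2019} proved a regret bound of order $\sqrt{dT(d+\E[\tau])}$, in which the delay multiplies the horizon. \citet{Howson2023} improved this to $d\sqrt T+d^{3/2}\E[\tau]$. Two features of the latter paper prompt our question. Its Assumption~1 constrains each noise term only conditionally on the \emph{observed} information, and so permits overlapping observations. These are excluded by a separate appeal to conditional independence, which is made when the likelihood is written down and which the supermartingale argument needs. Its Assumption~2 bounds the second derivative of the link by a constant $M_\mu$, which plays no part in the regret bound. \emph{What is the price of delay under these two assumptions alone?}

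We show that the two features interact. Without independence, the multiplicative penalty returns and cannot be avoided. A second penalty, of order up to $M_\mu d^{3/2}\tau$, appears alongside it. This one is caused by the curvature of the link and has no counterpart in linear bandits.

\subsection{Related Work}
With independent noise, delay has an additive cost in multi-armed bandits \citep{Joulani2013}, and the mean delay can be replaced by a quantile \citep{Lancewicki2021}. For linear bandits with a fixed finite action set, \citet{Schlisselberg2026} obtain an additive penalty that is free of the dimension. \citet{Chan2021} prove additive bounds for batched feedback with changing decision sets. These results do not cover correlated pending rewards.

The closest work on dependent noise is that of \citet{Abeles2025}. They study immediate feedback, the identity link, oblivious decision sets and a scalar mixing noise sequence. For geometric mixing time $\tau$, their regret bound is $\Ot(\tau d\sqrt T)$. Our noise may depend on the action, and on other actions taken while the reward is pending. In the adversarial setting, \citet{Ito2020} show that the minimax regret is of order $\sqrt{d(d+\tau)T}$, up to logarithms, for a fixed action set, linear losses and a constant delay. Our rate agrees with theirs for the identity link and a constant delay. Their loss estimates rely on linearity, and Theorem~\ref{thm:curv} shows that the rate itself can fail for other links.

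We use several existing ideas. Interleaving copies of a learner, and repeating one outcome across a block to obtain a lower bound, go back to \citet{Weinberger2002}. Our estimator is an online Newton step \citep{Hazan2007}, and our bonus is built from the potential of full-matrix AdaGrad \citep{Duchi2011}. Linearising around a pilot estimate is classical, and \citet{Bae2026} use it for logistic bandits. Our pilot contains a term in the spirit of the feel-good bonus of \citet{Zhang2022}. The curvature lower bound combines the nearly orthogonal actions of \citet{Du2020} and \citet{Lattimore2020} with Gaussian smoothing of a lattice \citep{Micciancio2007}.

\subsection{Contributions}
Write $F(n)=\Prob(\tau\le n)$ and define
\begin{equation}\label{eq:nd}
n_d=\min\{n\in\mathbb{N}: nF(n)\ge d\},
\end{equation}
with $\min\emptyset=\infty$. This is roughly the time needed to collect $d$ fresh rewards.

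Firstly, we give an algorithm that does not know $F$, allows adaptively chosen decision sets, and has regret
\[
\Ot\Big(\sqrt{dn_dT}+M_\mu\min\big\{\sqrt{dn_dT},\,d^{3/2}n_d\big\}\Big)
\]
with high probability (Theorem~\ref{thm:upper}). No moment assumption on the delays is needed.

Secondly, we show that the first term is necessary for every delay distribution (Theorem~\ref{thm:lower}). Markov's inequality gives $n_d\le\lceil d+\E[\tau]\rceil$, with equality for constant integer delays. The rate of \citet{Zhou2019} is therefore the worst case for a given mean. Other distributions can be much cheaper. The last two rows below are the families simulated by \citet{Howson2023}.
\begin{center}
\begin{tabular}{lll}
Delay distribution & Order of $n_d$ & Minimax regret (capped at $T$)\\\hline
Constant & $d+\tau$ & $d\sqrt T+\sqrt{d\tau T}$\\
Exponential, or uniform on $[0,2\E[\tau]]$ & $d+\sqrt{d\,\E[\tau]}$ & $d\sqrt T+d^{3/4}\E[\tau]^{1/4}\sqrt T$\\
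Pareto, scale $1$ and shape $\ge1$ & $d$ & $d\sqrt T$
\end{tabular}
\end{center}

Thirdly, we show that the curvature term is necessary for constant delays, up to logarithms and a factor $d^{\varepsilon}$, until it reaches $\min\{T,d\sqrt{\tau T}\}$ (Theorem~\ref{thm:curv}). This gives the formula in the abstract (Corollary~\ref{cor}).

\section{Problem Formulation}
The environment has a fixed, unknown parameter $\theta^*\in\Theta=\{\theta\in\mathbb{R}^d:\norm{\theta}\le m\}$. The action $X_t$ earns the reward $Y_t=\mu(\ip{X_t}{\theta^*})+\eta_t$, where $\mu$ is a known link function. We do not require the rewards to follow an exponential family. With $X_t^*$ a best action in the decision set $\mathcal{A}_t$, the regret is
\[
\hat R_T=\sum_{t=1}^T\hat r_t,\qquad \hat r_t=\mu(\ip{X_t^*}{\theta^*})-\mu(\ip{X_t}{\theta^*}).
\]

\subsection{Delayed Feedback Learning Setting}
Round $t$ has four steps.
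\begin{enumerate}
\item The environment reveals a non-empty compact subset $\mathcal{A}_t$ of the unit ball, which may depend on the past.
\item The learner draws a random seed $I_t$ and chooses $X_t\in\mathcal{A}_t$.
\item A delay $\tau_t\in\{0,1,\dots\}\cup\{\infty\}$ is drawn and is not announced.
\item The learner is given the pairs $(s,Y_s)$ with $s+\tau_s=t$.
\end{enumerate}
Real-valued delays are covered by rounding up, which does not change $n_d$. Let $\mathcal{F}_{t-1}$ be generated by $\mathcal{A}_1,\dots,\mathcal{A}_t$, the seeds and delays of rounds before $t$, and the rewards delivered by the end of round $t-1$. Pending rewards are not included.

\subsection{Assumptions}
\begin{assumption}[Noise]\label{as:noise}
Almost surely, $\abs{\eta_t}\le R$ and $\E[\eta_t\mid\mathcal{F}_{t-1},I_t,\tau_t]=0$.
\end{assumption}
\begin{assumption}[Link Function]\label{as:link}
On $[-m,m]$, the link is twice differentiable with $0<\kappa\le\dot\mu\le L_\mu$ and $\abs{\ddot\mu}\le M_\mu$.
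\end{assumption}
\begin{assumption}[Delays]\label{as:delay}
Each $\tau_t$ has distribution function $F$, and $\tau_t$, $I_t$ and $\mathcal{F}_{t-1}$ are mutually independent.
\end{assumption}
By Hoeffding's lemma, for constant delays and a deterministic learner, Assumption~\ref{as:noise} is the noise assumption of \citet{Howson2023}. For random delays we also condition on the delays, which rules out bias from reward-dependent delivery. We assume nothing further about the joint law of rewards that are pending together.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{x}_A^2=x^\top Ax$, and $\preceq$ for the positive semi-definite order. For $y\in\mathbb{R}^d$, the normalised $p$-norm is $\abs{y}_p=(d^{-1}\sum_i\abs{y_i}^p)^{1/p}$. Expectation given $\mathcal{F}_{t-1}$ and $\tau_t$ is denoted by $\E_t$. The constants $C_1,C_2$, and those hidden by $\Oh$, depend only on $(R,L_\mu,\kappa,m)$ and \emph{never on $M_\mu$}. The notation $\Ot$ also hides powers of $\log(2dT/\delta)$. All ties are broken measurably.

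\section{Delayed Orthogonal Optimism}
Least squares is poorly suited to shared noise. If one action is repeated for $n$ rounds that have the same noise, the design matrix counts $n$ observations where there is only one. A confidence radius valid for all designs must then grow by a factor of $\sqrt n$, and the usual analysis gives $d\sqrt{nT}$. We instead multiply the residuals by vectors drawn from an orthonormal basis, so that correlated errors cannot accumulate in one direction.

Throughout this section, $\ell=\log(16dT/\delta)$. A warm-up selects a block length $n\le T$ and a number $N\ge d\ell$. The remaining rounds are cut into consecutive blocks $\mathcal{B}_1,\mathcal{B}_2,\dots$ of length $n$, the last possibly shorter. Put
\begin{gather*}
B=\lceil T/n\rceil,\qquad D=\min\{d,\sqrt B\},\qquad \beta=m+2+3\sqrt\ell,\\
\lambda=\frac1{C_1N},\qquad \gamma=\frac{1}{C_2N(\sqrt B+M_\mu D\ell)},
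\end{gather*}
where $C_1$ and $C_2$ are sufficiently large constants, fixed in Appendix~\ref{app:conf}.

\subsection{Estimation Procedure}
Block $j$ uses an estimate $\theta_j$, a matrix $U_j\succeq I$ and a probability measure $\pi_j$ on $\mathbb{R}^d$. The data from block $j$ produce the state for block $j+2$, so odd and even blocks form separate chains. Both chains start from $(0,I,\mathcal{N}(0,s^2I))$, where $s=1$ if $d\le\sqrt B$ and $s=B^{-1/4}$ otherwise.

\paragraph{Candidates.} In round $t\in\mathcal{B}_j$, the learner lists $d$ candidates $x_{t,1},\dots,x_{t,d}\in\mathcal{A}_t$, with repetitions allowed. It plays $X_t=x_{t,I_t}$, where $I_t$ is uniform on $\{1,\dots,d\}$. Write $\tilde x=U_j^{-1/2}x$ and
\[
H_t=\Big(\frac1d\sum_{i=1}^d\tilde x_{t,i}\tilde x_{t,i}^\top\Big)^{1/2}\preceq I.
\]
The polar decomposition of the matrix with columns $\tilde x_{t,i}$ gives an orthonormal basis $o_{t,1},\dots,o_{t,d}$ with $\tilde x_{t,i}=\sqrt d\,H_to_{t,i}$. Consequently,
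\begin{equation}\label{eq:polar}
\frac1{\sqrt d}\sum_{i=1}^do_{t,i}\tilde x_{t,i}^\top=H_t.
\end{equation}
Let $o_t=o_{t,I_t}$. Round $t$ is used for estimation if $\chi_t=1$, where
\[
\chi_t=\one\{\tau_t\le n\}\;\one\Big\{d\sum_{t'\in\mathcal{B}_j,\,t'<t}\chi_{t'}o_{t'}o_{t'}^\top\preceq NI\Big\}.
\]
This indicator is determined by $\mathcal{F}_{t-1}$ and $\tau_t$. The learner knows it, and knows $\chi_tY_t$, before block $j+2$ begins. Since $N\ge d$, we always have
\begin{equation}\label{eq:cap}
d\sum_{t\in\mathcal{B}_j}\chi_to_to_t^\top\preceq2NI
\qquad\text{and, taking traces,}\qquad\sum_{t\in\mathcal{B}_j}\chi_t\le2N.
\end{equation}

\paragraph{The pilot.} To exploit \eqref{eq:polar}, we linearise the link around a pilot prediction. The bias from linearising is quadratic in the error of the pilot, and we need to control it in $\abs{\cdot}_2$. The pilot must therefore be accurate in $\abs{\cdot}_4$.

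Let $z_t(\theta)\in\mathbb{R}^d$ have coordinates $\ip{x_{t,i}}{\theta}$ clipped to $[-m,m]$, and let $z_t^*=z_t(\theta^*)$. The pilot $\hat z_t$ minimises $z\mapsto\int\abs{z_t(\theta)-z}_4^2\,d\pi_j(\theta)$ over $\mathbb{R}^d$. Clipping $z$ cannot increase this objective, so we take $\hat z_t\in[-m,m]^d$. Define
\[
y_t(\theta)=z_t(\theta)-\hat z_t,\qquad w_{t,i}(\theta)=\frac{y_{t,i}(\theta)^3}{\abs{y_t(\theta)}_4^2},
\]
with $0/0=0$, and
\[
A_j(\theta)=\sum_{t\in\mathcal{B}_j}\chi_t\,w_{t,I_t}(\theta)\big(\mu(z_{t,I_t}(\theta))-Y_t\big),\qquad
Q_j(\theta)=\sum_{t\in\mathcal{B}_j}\chi_t\abs{y_t(\theta)}_4^2.
\]
With $G(x)=1+x+x^2>0$, the measure is updated by
\begin{equation}\label{eq:pi}
d\pi_{j+2}(\theta)\;\propto\;G\Big(\lambda\big(\tfrac\kappa2Q_j(\theta)-A_j(\theta)\big)\Big)\,d\pi_j(\theta).
\end{equation}

\begin{lemma}\label{lem:pilot}
With probability at least $1-8dTe^{-\ell}$, we have $\sum_t\chi_t\abs{\hat z_t-z_t^*}_4^2=\Oh(ND\ell)$.
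\end{lemma}
\begin{proof}[Proof sketch]
The total unnormalised mass in \eqref{eq:pi} is a supermartingale. Parameters close to $\theta^*$ gain mass whenever the pilot is far from them, which limits how often this can happen. The full proof is in Appendix~\ref{app:conf}.
\end{proof}

\paragraph{The estimator.} Define the linearised reward and its residual by
\[
\tilde Y_t=\hat z_{t,I_t}+\frac{Y_t-\mu(\hat z_{t,I_t})}{\dot\mu(\hat z_{t,I_t})},\qquad v_t=\ip{X_t}{\theta_j}-\tilde Y_t.
\]
Let $g_j=\sqrt d\sum_{t\in\mathcal{B}_j}\chi_tv_to_t$ and $\bar H_j=\sum_{t\in\mathcal{B}_j}\chi_tH_t$. Then
\begin{equation}\label{eq:update}
U_{j+2}=U_j^{1/2}(I+\gamma\bar H_j)U_j^{1/2},\qquad
\theta_{j+2}=\operatorname{proj}\Big(\theta_j-\gamma U_j^{-1/2}(I+\gamma\bar H_j)^{-1}g_j\Big),
\end{equation}
where the projection is onto $\Theta$ in the norm $\norm{\cdot}_{U_{j+2}}$. For the analysis, we apply these updates to the last block of each chain too. Write $u_j=U_j^{1/2}(\theta_j-\theta^*)$.

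\begin{lemma}\label{lem:conf}
With probability at least $1-10dTe^{-\ell}$,
\[
\norm{u_j}\le\beta\ \text{ for all }j,\qquad\text{and}\qquad\gamma\sum_j\norm{u_j}_{\bar H_j}^2\le2\beta^2.
\]
\end{lemma}
\begin{proof}[Proof sketch]
By \eqref{eq:cap}, $\norm{g_j}=\Oh(N)$ however the noise is correlated. By \eqref{eq:polar}, $g_j$ is the sum of $\bar H_ju_j$, a centred term, and a bias that Lemma~\ref{lem:pilot} controls. The full proof is in Appendix~\ref{app:conf}.
\end{proof}

\subsection{The Algorithm}
Algorithm~\ref{alg} chooses the candidates greedily. The bonus of an action is the amount by which it increases the nuclear norm of the matrix of whitened candidates.

\begin{algorithm}[h]
\caption{Delayed Orthogonal Optimism}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $d$, $T$, $\delta$, the link $\mu$, and the bounds $m$, $R$, $\kappa$, $L_\mu$, $M_\mu$.
\STATE \textbf{Warm-up:} Play arbitrarily. For $n=1,2,4,\dots$, compute $k_n=\#\{t\le n:\tau_t\le n\}$ at the end of round $2n$. Stop at the first $n$ with $k_n\ge2d\ell$, and set $N=7k_n$.
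\FOR{blocks $j=1,2,\dots$}
\STATE If $j\ge3$, compute $(\theta_j,U_j,\pi_j)$ from block $j-2$ by \eqref{eq:pi} and \eqref{eq:update}.
\FOR{$t\in\mathcal{B}_j$}
\STATE Set $Z_0=0$. For $i=1,\dots,d$, choose
\[
x_{t,i}\in\argmax_{x\in\mathcal{A}_t}\Big\{\ip{x}{\theta_j}+2\beta\Tr\big[(Z_{i-1}+\tilde x\tilde x^\top)^{1/2}\big]\Big\},\qquad Z_i=Z_{i-1}+\tilde x_{t,i}\tilde x_{t,i}^\top.
\]
\STATE Play $x_{t,I_t}$, with $I_t$ uniform on $\{1,\dots,d\}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the identity link, $\tilde Y_t=Y_t$ and the pilot is not needed. The algorithm then runs in polynomial time on explicitly listed decision sets. For other links the pilot involves integrals against $\pi_j$, and we make no claim about computational efficiency.

\subsection{Regret Bounds for Delayed Orthogonal Optimism}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:noise}--\ref{as:delay}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
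\[
\hat R_T=\Oh\Big(\ell^2\sqrt{dn_dT}+\ell^{7/2}M_\mu\min\big\{\sqrt{dn_dT},\,d^{3/2}n_d\big\}\Big).
\]
\end{theorem}

\begin{proof}
We may assume that $n_d<\infty$. The three lemmas stated during this proof are proved in Appendix~\ref{app:missing}. The first shows that the warm-up finds the right block length, and that no timely reward is discarded.

\begin{lemma}\label{lem:warm}
With probability at least $1-3dTe^{-\ell}$, the warm-up lasts at most $24\ell n_d$ rounds and, if it ends before round $T$, then $n\le12\ell n_d$, $N\le28nF(n)$ and $\chi_t=\one\{\tau_t\le n\}$ in all later rounds.
\end{lemma}

The warm-up therefore costs $\Oh(\min\{T,\ell n_d\})=\Oh(\sqrt{\ell n_dT})$. We now condition on its outcome, write $q=F(n)$, and let sums run over the later rounds. The next lemma replaces the Cauchy--Schwarz step of the usual optimistic analysis.

\begin{lemma}\label{lem:nuclear}
Let $Z\succeq0$, $x\in\mathbb{R}^d$ and $b=\Tr[(Z+xx^\top)^{1/2}]-\Tr[Z^{1/2}]$. If $\norm u\le\beta$, then
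\[
\abs{\ip xu}\le2\beta b+\frac{u^\top Z^{1/2}u}{2\beta}.
\]
\end{lemma}

Work on the event of Lemma~\ref{lem:conf}, and fix $t\in\mathcal{B}_j$. Let $b_i(x)=\Tr[(Z_{i-1}+\tilde x\tilde x^\top)^{1/2}]-\Tr[Z_{i-1}^{1/2}]$ and $a=\sqrt d\,\norm{u_j}_{H_t}^2/(2\beta)$. The square root is operator monotone, so $Z_{i-1}^{1/2}\preceq Z_d^{1/2}=\sqrt d\,H_t$. Since $\ip{x}{\theta_j-\theta^*}=\ip{\tilde x}{u_j}$,
\begin{align*}
\ip{X_t^*}{\theta^*}&\le\ip{X_t^*}{\theta_j}+2\beta b_i(X_t^*)+a\tag{Lemma \ref{lem:nuclear}}\\
&\le\ip{x_{t,i}}{\theta_j}+2\beta b_i(x_{t,i})+a\tag{Choice of $x_{t,i}$}\\
&\le\ip{x_{t,i}}{\theta^*}+4\beta b_i(x_{t,i})+2a.\tag{Lemma \ref{lem:nuclear}}
\end{align*}
The terms $b_i(x_{t,i})$ sum to $\sqrt d\Tr H_t$. Averaging over $i$ shows that $\bar r_t=\E[\hat r_t\mid\mathcal{F}_{t-1}]$ satisfies
\begin{equation}\label{eq:inst}
\bar r_t\le L_\mu\Big(\frac{4\beta}{\sqrt d}\Tr H_t+\frac{\sqrt d}{\beta}\norm{u_j}_{H_t}^2\Big).
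\end{equation}
Lemma~\ref{lem:conf} bounds the sum of the second term over the rounds with $\chi_t=1$. The first term requires a potential argument.

\begin{lemma}\label{lem:potential}
We always have $\gamma\sum_j\Tr\bar H_j\le8d\ell$.
\end{lemma}

Summing \eqref{eq:inst} now gives $\sum_t\chi_t\bar r_t\le34L_\mu\beta\ell\sqrt d/\gamma$. It remains to account for the rounds with long delays. Given $\mathcal{F}_{t-1}$, the variables $\hat r_t$ and $\one\{\tau_t\le n\}\bar r_t$ have means $\bar r_t$ and $q\bar r_t$, and both lie in $[0,2L_\mu m]$. By Lemma~\ref{lem:chernoff}, with probability at least $1-2e^{-\ell}$,
\[
\sum_t\hat r_t\le\frac4q\sum_t\one\{\tau_t\le n\}\bar r_t+\Oh\Big(\frac\ell q\Big).
\]
On the event of Lemma~\ref{lem:warm}, the indicator equals $\chi_t$ and $N/q\le28n$. Hence
\[
\sum_t\hat r_t=\Oh\Big(\frac{\ell^{3/2}\sqrt d}{\gamma q}\Big)=\Oh\Big(\ell^{3/2}\sqrt d\,n\big(\sqrt B+M_\mu D\ell\big)\Big).
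\]
Substituting $B\le2T/n$ and $n\le12\ell n_d$ gives the stated bound. The failure probabilities sum to at most $15dTe^{-\ell}\le\delta$.
\end{proof}

\begin{remark}\label{rem:copies}
For a constant delay there is also a simple bound that does not involve $M_\mu$. With immediate feedback and conditionally subgaussian noise, the GLOC algorithm of \citet{Jun2017} has regret $\Ot(d\sqrt T)$ with high probability, for arbitrary decision sets in the unit ball and any continuously differentiable link with $\kappa\le\dot\mu\le L_\mu$. Under Assumption~\ref{as:noise}, each residue class of rounds modulo $\tau+1$ is a problem of this kind. Running one copy per class gives regret $\Ot(d\sqrt{(\tau+1)T})$.
\end{remark}

\section{Lower Bounds}
In this section $m=R=1$, and the learner may know both the link and the delay distribution. All decision sets are fixed in advance.

\subsection{Every Delay Distribution}
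\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $d$, $T$, delay distribution and learner, there is a logistic bandit with Bernoulli rewards and a fixed decision set, satisfying Assumptions~\ref{as:noise}--\ref{as:delay}, on which
\[
\E[\hat R_T]\ge c\min\big\{T,\sqrt{dn_dT}\big\}.
\]
The same bound holds for the identity link, with $c$ replaced by $c/\sqrt{\log(2T)}$.
\end{theorem}

\begin{proof}
Take $\mathcal{A}_t=\{\pm d^{-1/2}\}^d$, and draw $\theta^*$ uniformly from $\{\pm\epsilon\}^d$. Cut time into blocks of length $n=\min\{n_d,T\}$, so that there are at most $2T/n$ blocks. Call round $t$ of block $j$ \emph{fast} if $t+\tau_t<jn$, and \emph{slow} otherwise. No round is fast if $n=1$. If $n\ge2$, a round is fast with probability at most $F(n-1)<d/(n-1)\le2d/n$.

The slow rounds of each block form one group, and each fast round forms a group of its own. Every group receives an independent pair $(\sigma,\xi)$, where $\xi\sim\mathcal{N}(0,I)$ and $\sigma>0$ is an independent scale. For a round $t$ in the group, put $W_t=\sigma\ip{X_t}{\xi}$. No reward of a group is delivered before all of its actions have been chosen. Therefore, given $(\mathcal{F}_{t-1},I_t,\tau_t)$, the variable $W_t$ has the law of $\sigma$ times a standard normal variable.

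The standard logistic law is a scale mixture of centred normal laws \citep{Andrews1974}. Let $\sigma$ have the mixing law, and set
\[
Y_t=\one\{\ip{X_t}{\theta^*}+W_t>0\}.
\]
Assumption~\ref{as:noise} then holds with the logistic link. The logistic density $f$ satisfies $f(0)-f(y)=\Oh(y^2)$, so Fatou's lemma gives $\E[\sigma^{-3}]<\infty$. In particular, $\nu=\E[\sigma^{-2}]$ is a finite absolute constant.

Give the learner, in advance, all delays, all scales, and the vector $\theta^*+\sigma\xi$ for the slow group of every block. Also reveal $\ip{X_t}{\theta^*}+W_t$ immediately in each fast round. The original feedback can be simulated from this information. By the chain rule, flipping one coordinate of $\theta^*$ changes the law of these observations by a Kullback--Leibler divergence of at most
\[
\frac{2T}n\cdot2\epsilon^2\nu+\frac{2dT}n\cdot\frac{2\epsilon^2\nu}d=\frac{8\epsilon^2\nu T}n.
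\]
Choose $\epsilon=\min\{d^{-1/2},\sqrt{n/(16\nu T)}\}$. By Pinsker's inequality, the total variation distance is at most $1/2$. So, in every round, each coordinate of $X_t$ has the wrong sign with probability at least $1/4$. Each wrong sign costs at least $2\kappa\epsilon/\sqrt d$. The expected regret is at least $\kappa T\epsilon\sqrt d/2$, which proves the first claim.

For the identity link, take $\sigma^{-2}=\nu=2\log(200T)$, and let $\eta_t$ be $W_t$ clipped to $[-1,1]$. This is centred by symmetry. Clipping occurs in some round with probability at most $0.01$, so the same argument applies with $0.24$ in place of $1/4$.
\end{proof}

For the identity and logistic links, Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with the trivial bound $\Oh(T)$, match up to logarithms for all $d$, $T$ and $F$.

\subsection{The Price of Curvature}
Fix a constant delay $\tau$. Let $\mathfrak{R}_T(M)$ be the supremum, over links with $1/2\le\dot\mu\le2$ and $\abs{\ddot\mu}\le M$, of the minimax expected regret under Assumption~\ref{as:noise}.

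\begin{theorem}\label{thm:curv}
For every integer $p\ge2$ there is a constant $c_p>0$ such that, for all $d$, $T$, $\tau$ and $M$, with $n=\tau+1$,
\[
\mathfrak{R}_T(M)\ge\frac{c_p\,d^{-2/p}}{\log^{(p+5)/2}(2dT)}\min\Big\{T,\;d\sqrt{nT},\;M\sqrt{dnT},\;Md^{3/2}n\Big\}.
\]
\end{theorem}

The construction hides one good action among many nearly orthogonal ones. In a linear model, the good action would leave a trace of relative size about $d^{-1/2}$ on the other rewards, and the learner could locate it from this trace. We add many low-dimensional nuisance parameters and let a periodic ripple in the link cancel the trace exactly. The identity of the good action is then visible only through the nuisance parameters modulo a lattice. Shared noise prevents any of them from being measured to that precision.

\begin{proof}
In this proof, $\ell=C_0\log(2dT)$ for a large absolute constant $C_0$. Since $n\le2n_d$, Theorem~\ref{thm:lower} for the identity link gives, for an absolute $c'>0$,
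\begin{equation}\label{eq:base}
\mathfrak{R}_T(M)\ge c'\ell^{-1/2}\min\{T,\sqrt{dnT}\}.
\end{equation}
This proves the theorem if $d=1$ or $T<2dn$, and there is nothing to prove if $M=0$. We exclude these cases.

\medskip\noindent\textit{Step 1: Parameters.} Set
\[
k=\big\lfloor(d/2)^{1/p}\big\rfloor,\quad J=\Big\lfloor\min\Big\{\frac d{2k},\sqrt{\frac T{4kn}}\Big\}\Big\rfloor\ge1,\quad K=\Big\lceil\frac T{nJ}\Big\rceil,\quad\rho=\frac1{\ell\sqrt{kK}},\quad\Gamma=\sqrt{k\ell}.
\]
By Hoeffding's inequality and a union bound, there are vectors $a_1,\dots,a_{100T}\in\{\pm1\}^k$ with $\abs{\ip{a_i}{a_{i'}}}\le\Gamma$ whenever $i\ne i'$. Fix a smooth function $\psi$ of period $4$ with $\psi(y)=y^p$ on $[-1,1]$. Let $\Lambda_p\ge1$ bound its first two derivatives, and put
\[
\alpha=\min\Big\{\frac\rho{2\Lambda_p},\;\frac{M\rho^2}{8\Lambda_p},\;\frac12\Big(\frac\Gamma k\Big)^p\Big\},\qquad\Delta=\alpha\Big(\frac k\Gamma\Big)^p\le\frac12.
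\]
We will show that $\mathfrak{R}_T(M)$ is at least an absolute constant times $T\Delta/\sqrt\ell$. As $T\rho k\ell\le\sqrt{kJnT}\le\sqrt{dnT}$, this follows from \eqref{eq:base} when $\Delta<6\rho k\ell$. So assume that $\Delta\ge6\rho k\ell$. In particular $\Delta>\alpha$, so $\Gamma<k$ and the $a_i$ are distinct.

\medskip\noindent\textit{Step 2: The instance.} Define the link through its inverse,
\[
\mu^{-1}(y)=y+\alpha\,\psi(y/\rho).
\]
The right-hand side has derivative in $[1/2,3/2]$. Hence $2/3\le\dot\mu\le2$ and $\abs{\ddot\mu}\le8\Lambda_p\alpha/\rho^2\le M$.

We use $Jk+k^p\le d$ coordinates. Cover the horizon with $JK$ blocks of length $n$, and assign $K$ blocks to each type $b\in\{1,\dots,J\}$. In a block of type $b$, the decision set consists of the unit vectors
\[
x_{b,i}=\frac1{\sqrt2}\Big(\frac{e_b\otimes a_i}{\sqrt k},\;\frac{a_i^{\otimes p}}{k^{p/2}}\Big),\qquad i\le100T,
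\]
where $e_1,\dots,e_J$ is the standard basis of $\mathbb{R}^J$. Draw an index $\iota\le100T$ uniformly. Given $\iota$, draw $\phi_1,\dots,\phi_J$ independently from the coset $a_\iota/\Gamma+4\mathbb{Z}^k$, with probabilities proportional to $\exp(-\norm\phi^2/(2\ell))$. Let
\[
\theta^*=\sqrt2\Big(\rho\sqrt k\sum_{b}e_b\otimes\phi_b,\;\Delta\frac{a_\iota^{\otimes p}}{k^{p/2}}\Big),
\quad\text{so that}\quad
\ip{x_{b,i}}{\theta^*}=\rho\ip{a_i}{\phi_b}+\alpha\Big(\frac{\ip{a_i}{a_\iota}}\Gamma\Big)^p.
\]
For $i\ne\iota$, the number $\ip{a_i}{\phi_b}$ is congruent modulo $4$ to $\ip{a_i}{a_\iota}/\Gamma\in[-1,1]$. The last term above therefore equals $\alpha\psi(\ip{a_i}{\phi_b})$, and we obtain the exact identity
\begin{equation}\label{eq:cancel}
\mu(\ip{x_{b,i}}{\theta^*})=\rho\ip{a_i}{\phi_b}\qquad\text{for all }i\ne\iota.
\end{equation}

Block $j$ receives an independent vector $\xi_j\sim\mathcal{N}(0,I_k)$. The noise of action $x_{b,i}$ in that block is $\ip{a_i}{\xi_j}/\sqrt{k\ell}$, clipped to $[-1,1]$. No reward of a block arrives before its last action is chosen, so Assumption~\ref{as:noise} holds. The probability that clipping occurs in some round is at most $2Te^{-\ell/2}\le0.01$.

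Let $\mathcal{E}$ be the event that all coordinates of all $\phi_b$ lie in $[-\ell,\ell]$. By Lemma~\ref{lem:lattice}, $\Prob(\mathcal{E})\ge0.99$. On $\mathcal{E}$,
\[
\norm{\theta^*}^2\le2\rho^2k^2J\ell^2+2\Delta^2=\frac{2kJ}K+2\Delta^2\le1,
\]
so the parameter is admissible. Also on $\mathcal{E}$, for $i\ne\iota$,
\[
\ip{x_{b,\iota}-x_{b,i}}{\theta^*}\ge\Delta-\alpha-2\rho k\ell\ge\Delta/2.
\]
Every action with an index other than $\iota$ thus has regret at least $\Delta/3$.

\medskip\noindent\textit{Step 3: The good action is not found.} For a block $j$ of type $b$, let $O_j=\rho\phi_b+\xi_j/\sqrt{k\ell}$. The average of $O_j/\rho$ over the $K$ blocks of type $b$ is $\phi_b$ plus an independent $\mathcal{N}(0,\ell I_k)$ vector. The deviations from these averages are independent of the averages and of $\iota$. Apply Lemma~\ref{lem:lattice} to each of the $Jk\le d$ coordinates of the averages. It shows that the law of $(O_j)_j$ given $\iota$ is within total variation distance $0.01$ of a law that does not depend on $\iota$.

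Consider an auxiliary run in which the learner receives the reward $\ip{a_i}{O_j}$ for playing index $i$ in block $j$. Its actions are functions of $(O_j)_j$ and its own seeds. It tries at most $T$ of the $100T$ indices, so it plays $\iota$ with probability at most $0.02$. By \eqref{eq:cancel}, the true run agrees with the auxiliary run until $\iota$ is played or clipping occurs. With probability at least $0.96$, therefore, $\mathcal{E}$ holds and the true run never plays $\iota$. Averaging shows that some admissible $\theta^*$ has expected regret at least $0.3\,T\Delta$.

\medskip\noindent\textit{Step 4: The size of the gap.} Let $D'=\min\{d,\sqrt{T/n}\}$. Then $J\ge D'/(4k)$ and $K\le2T/(nJ)$, so $\rho^2\ge nD'/(8k^2\ell^2T)$. Moreover, $(k/\Gamma)^p=(k/\ell)^{p/2}\ge(2\ell)^{-p/2}\sqrt{d/2}$. It follows that, for some $c_p'>0$,
\[
T\Delta\ge c_p'\,k^{-2}\ell^{-2-p/2}\min\big\{T,\;\sqrt{dD'nT},\;M\sqrt d\,nD'\big\}.
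\]
The middle term equals $d\sqrt{nT}$ if $D'=d$, and is at least $T$ otherwise. Since $k^2\le d^{2/p}$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor}
Let the delay be a constant $\tau\ge d$, and define
\[
\Psi=\min\Big\{T,\;d\sqrt{\tau T},\;\sqrt{d\tau T}+M\min\big\{\sqrt{d\tau T},\,d^{3/2}\tau\big\}\Big\}.
\]
Then $\mathfrak{R}_T(M)=\Ot(\Psi)$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
\[
\mathfrak{R}_T(M)\ge\frac{\Psi}{C_\varepsilon\,d^{\varepsilon}\log^{C_\varepsilon}(4dT)}.
\]
\end{corollary}
\begin{proof}
Here $n_d=\tau$. For the upper bound, take the best of the trivial bound, Remark~\ref{rem:copies} and Theorem~\ref{thm:upper}, with $\delta=1/(2T)$. For the lower bound, combine \eqref{eq:base} with Theorem~\ref{thm:curv} for $p\ge2/\varepsilon$.
\end{proof}

\begin{remark}
For bounded $M$, the rate is that of the identity link. The separation appears as $M$ grows. For example, take $\tau=d$, $T=d^3$ and $M=\sqrt d$. The identity link then allows regret $\Ot(d^{5/2})$, whereas the link of Theorem~\ref{thm:curv} forces regret $d^{3-o(1)}$, which is almost linear in $T$. That link is constructed for the purpose, and its noise is additive. We do not claim the separation for a canonical exponential family.
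\end{remark}

\section{Conclusion}
The additive delay penalty in generalised linear bandits depends on how pending rewards are related to each other. When they may share their noise, delay multiplies the horizon through $n_d$, the time needed to collect $d$ fresh rewards. The curvature of the link then has a cost of its own, which can reach a further factor of almost $\sqrt d$.

Three gaps remain. The curvature lower bound loses a factor of $d^\varepsilon$. The dependence on $M_\mu$ is matched only for constant delays $\tau\ge d$. Finally, we do not know whether the guarantee of Lemma~\ref{lem:pilot} can be achieved in polynomial time.

\appendix
\section{Confidence Sets}\label{app:conf}
We condition on the warm-up. Let $\E^j$ denote expectation given $\mathcal{F}_{t-1}$, where $t$ is the first round of block $j$. The state $(\theta_j,U_j,\pi_j)$ is measurable for this $\sigma$-algebra. Every block-$j$ quantity below involves rewards only through $\chi_tY_t$, and so is measurable at the start of block $j+2$. We can therefore apply martingale arguments along each chain. Within a block, the only probabilistic property of the noise that we use is that each term is centred.

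\subsection{Proof of Lemma \ref{lem:pilot}}
\textit{Step 1: Properties of the weights.} Abbreviate $y=y_t(\theta)$ and $w=w_t(\theta)$. Since $\max_iy_i^2\le\sqrt d\,\abs y_4^2$ and $\abs{y_i}\le2m$,
\begin{equation}\label{eq:w}
\frac1d\sum_iw_iy_i=\abs y_4^2,\qquad\abs w_1\le\abs w_{4/3}=\abs y_4,\qquad\abs w_2^2\le\sqrt d\,\abs y_4^2,\qquad\max_i\abs{w_i}\le2m\sqrt d.
\end{equation}
The map $y\mapsto\abs y_4^2$ is continuously differentiable with gradient $2w/d$. The first-order condition for $\hat z_t$ is therefore
\begin{equation}\label{eq:foc}
\int w_{t,i}(\theta)\,d\pi_j(\theta)=0\qquad\text{for every }i.
\end{equation}

\medskip\noindent\textit{Step 2: Moments of $A_j$.} By \eqref{eq:foc}, replacing $Y_t$ with $\mu(\hat z_{t,I_t})$ does not change $\int A_j\,d\pi_j$. As $w_i$ and $y_i$ have the same sign, $w_i(\mu(z_{t,i}(\theta))-\mu(\hat z_{t,i}))\ge\kappa w_iy_i$. Averaging over $I_t$ gives
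\begin{equation}\label{eq:m1}
\int\E^j[A_j]\,d\pi_j\ge\kappa\int\E^j[Q_j]\,d\pi_j.
\end{equation}
Now fix $\theta$, and let $P_j(\theta)=\sum_{t\in\mathcal{B}_j}\chi_t\abs{z_t(\theta)-z_t^*}_4^2$. By Assumption~\ref{as:noise}, H\"older's inequality and \eqref{eq:w},
\[
\E_t\big[w_{t,I_t}(\mu(z_{t,I_t})-Y_t)\big]\le L_\mu\abs{y_t}_4\abs{z_t-z_t^*}_4\le\frac\kappa8\abs{y_t}_4^2+\frac{2L_\mu^2}\kappa\abs{z_t-z_t^*}_4^2.
\]
Hence
\begin{equation}\label{eq:m2}
\E^j[A_j]\le\E^j\Big[\frac\kappa8Q_j+\frac{2L_\mu^2}\kappa P_j\Big].
\end{equation}
Next, $\abs{A_j}\le(2L_\mu m+R)S_j$, where $S_j=\sum_{t\in\mathcal{B}_j}\chi_t\abs{w_{t,I_t}}$. The terms $\chi_t(\abs{w_{t,I_t}}-\abs{w_t}_1)$ are martingale differences, because they do not involve pending rewards. By \eqref{eq:cap} and \eqref{eq:w},
\begin{equation}\label{eq:m3}
\E^j[S_j^2]\le2\E^j\Big[\Big(\sum_t\chi_t\abs{w_t}_1\Big)^2\Big]+2\E^j\Big[\sum_t\chi_t\abs{w_t}_2^2\Big]\le(4N+2\sqrt d)\,\E^j[Q_j]\le6N\E^j[Q_j].
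\end{equation}
Also $Q_j,P_j\le8m^2N$. Finally, Lemma~\ref{lem:chernoff} gives $S_j\le8mN+2m\sqrt d\,\ell\le10mN$ with probability at least $1-e^{-\ell}$.

\medskip\noindent\textit{Step 3: Two supermartingales.} Define
\[
\Xi_j=\lambda\Big(\frac\kappa2Q_j-A_j\Big),\qquad\Xi_j'=\lambda\Big(A_j-\frac\kappa4Q_j-\frac{3L_\mu^2}\kappa P_j\Big).
\]
By \eqref{eq:m1} and \eqref{eq:m2},
\[
\int\E^j[\Xi_j]\,d\pi_j\le-\frac{\lambda\kappa}2\int\E^j[Q_j]\,d\pi_j,\qquad\E^j[\Xi_j']\le-\lambda\E^j\Big[\frac\kappa8Q_j+\frac{L_\mu^2}\kappa P_j\Big].
\]
By \eqref{eq:m3} and the bounds on $Q_j$ and $P_j$, we have $\E^j[\Xi_j^2]=\Oh(\lambda^2N)\E^j[Q_j]$ and $\E^j[(\Xi_j')^2]=\Oh(\lambda^2N)\E^j[Q_j+P_j]$. Since $\lambda N=1/C_1$, we can fix $C_1$ so large that
\[
\int\E^j[G(\Xi_j)]\,d\pi_j\le1,\qquad\E^j[G(\Xi_j'(\theta))]\le1\ \text{ for every }\theta,
\]
and so that $\abs{\Xi_j},\abs{\Xi_j'}\le1$ whenever $S_j\le10mN$.

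Fix one chain, and let $\Pi(\theta)=\prod_jG(\Xi_j(\theta))$ and $\Pi'(\theta)=\prod_jG(\Xi_j'(\theta))$ be the products over its blocks. Let $f_0$ be the density of $\mathcal{N}(0,s^2I)$. By \eqref{eq:pi} and the tower rule, $\E\int\Pi f_0\le1$ and $\E[\Pi'(\theta)]\le1$ for every $\theta$.

\medskip\noindent\textit{Step 4: A random comparator.} Let $\epsilon^2=D/B$, so that $\epsilon\le s$. Draw $\vartheta=\theta^*+\epsilon\xi$, where $\xi\sim\mathcal{N}(0,I)$ is independent of the whole run, and let $f$ be its density. Then $\E[\Pi(\vartheta)f_0(\vartheta)/f(\vartheta)]\le1$ and $\E[\Pi'(\vartheta)]\le1$. By Markov's inequality, Step~2 and Gaussian tail bounds, the following all hold outside an event of probability at most $(4+T+2dT+1)e^{-\ell}\le8dTe^{-\ell}$:
\begin{itemize}
\item for both chains, $\log\Pi(\vartheta)\le\log(f(\vartheta)/f_0(\vartheta))+\ell$ and $\log\Pi'(\vartheta)\le\ell$;
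\item $S_j(\vartheta)\le10mN$ for every block;
\item $\abs{\ip{x_{t,i}}\xi}\le\sqrt{2\ell}$ for every candidate, and $\ip{\theta^*}\xi\le m\sqrt{2\ell}$.
\end{itemize}
We have $\log G(x)\ge x$ on $[-1,1]$. Adding the two inequalities in the first item therefore gives, for each chain,
\[
\lambda\sum_j\Big(\frac\kappa4Q_j(\vartheta)-\frac{3L_\mu^2}\kappa P_j(\vartheta)\Big)\le\log\frac{f(\vartheta)}{f_0(\vartheta)}+2\ell\le d\log\frac s\epsilon+\frac{m^2}{2s^2}+\frac{m\sqrt{2\ell}}s+2\ell.
\]
If $d\le\sqrt B$, then $s=1$, $D=d$ and $\log(1/\epsilon)\le\ell$. Otherwise $s=\epsilon$ and $s^{-2}=D$. In both cases the right-hand side is $\Oh(D\ell)$. The third item and \eqref{eq:cap} give $\sum_jP_j(\vartheta)\le2NB\cdot2\epsilon^2\ell=4ND\ell$. Therefore $\sum_jQ_j(\vartheta)=\Oh(ND\ell)$. By the triangle inequality,
\[
\sum_t\chi_t\abs{\hat z_t-z_t^*}_4^2\le2\sum_j\big(Q_j(\vartheta)+P_j(\vartheta)\big)=\Oh(ND\ell),
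\]
which proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:conf}}
The residuals satisfy $\abs{v_t}\le V\coloneqq1+2m+(2L_\mu m+R)/\kappa$. By \eqref{eq:cap}, the matrix with columns $\sqrt d\,\chi_to_t$, $t\in\mathcal{B}_j$, has operator norm at most $\sqrt{2N}$. Hence $\norm{g_j}\le2NV$.

By Assumption~\ref{as:noise} and Taylor's theorem, $\E_t[\tilde Y_t\mid I_t=i]=z_{t,i}^*+h_{t,i}$, where $\abs{h_{t,i}}\le\frac{M_\mu}{2\kappa}(\hat z_{t,i}-z_{t,i}^*)^2$. Equation~\eqref{eq:polar} then gives
\[
\E_t[\sqrt d\,v_to_t]=H_tu_j-\frac1{\sqrt d}\sum_ih_{t,i}o_{t,i}.
\]
By orthonormality, the last term has norm $\abs{h_t}_2\le\frac{M_\mu}{2\kappa}\abs{\hat z_t-z_t^*}_4^2$, and the left-hand side has norm at most $V$. Let $\zeta_j=g_j-\sum_{t\in\mathcal{B}_j}\chi_t\E_t[\sqrt d\,v_to_t]$. Then $g_j=\bar H_ju_j+\omega_j+\zeta_j$, where
\[
\norm{\omega_j}\le\frac{M_\mu}{2\kappa}\sum_{t\in\mathcal{B}_j}\chi_t\abs{\hat z_t-z_t^*}_4^2,\qquad\E^j[\zeta_j]=0,\qquad\norm{\zeta_j}\le4NV.
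\]
Fix $C_2\ge4V$ so large that $\gamma\sum_j\norm{\omega_j}\le1/2$ on the event of Lemma~\ref{lem:pilot}. Note that $4\gamma NV\le B^{-1/2}$.

The projection in \eqref{eq:update} does not increase the distance to $\theta^*$, so
\begin{align}
\norm{u_{j+2}}^2&\le\norm{u_j-\gamma(I+\gamma\bar H_j)^{-1}g_j}_{I+\gamma\bar H_j}^2\nonumber\\
&\le\norm{u_j}^2+\gamma\norm{u_j}_{\bar H_j}^2-2\gamma\ip{g_j}{u_j}+\gamma^2\norm{g_j}^2\nonumber\\
&\le\norm{u_j}^2-\gamma\norm{u_j}_{\bar H_j}^2+2\gamma\norm{\omega_j}\norm{u_j}-2\gamma\ip{\zeta_j}{u_j}+\frac1{4B}.\label{eq:step}
\end{align}
Along one chain, the variables $-\gamma\ip{\zeta_j}{u_j}\one\{\norm{u_j}\le\beta\}$ are martingale differences bounded by $\beta/\sqrt B$. By the maximal Azuma--Hoeffding inequality, all their partial sums are at most $\beta\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$. Work on this event for both chains, and on the event of Lemma~\ref{lem:pilot}.

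Each chain starts with $\norm u\le m\le\beta$. Suppose that $\norm{u_i}\le\beta$ for all blocks $i\le j$ of a chain. Summing \eqref{eq:step} over these blocks gives
\[
\norm{u_{j+2}}^2+\gamma\sum_i\norm{u_i}_{\bar H_i}^2\le m^2+\beta+2\beta\sqrt{2\ell}+\frac14\le\beta^2.
\]
Induction proves the first claim. Adding the final inequalities of the two chains proves the second.\qed

\section{Missing Proofs}\label{app:missing}
\begin{proof}[Proof of Lemma \ref{lem:warm}]
By Lemma~\ref{lem:chernoff}, with probability at least $1-2Te^{-\ell}$, every power of two $n\le T$ satisfies
\[
k_n\le2nF(n)+\ell\qquad\text{and}\qquad nF(n)\le2k_n+2\ell.
\]
If $n\ge6\ell n_d$, then $nF(n)\ge6d\ell$ and hence $k_n\ge2d\ell$. So the warm-up lasts at most $24\ell n_d$ rounds, and any block length it selects is at most $12\ell n_d$. At the selected value, $k_n\ge2d\ell$ implies $k_n/4\le nF(n)\le3k_n$. With $q=F(n)$, this gives $2nq+d\ell\le N\le28nq$.

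Condition on the warm-up. The matrices $\Omega_t=\one\{\tau_t\le n\}o_to_t^\top$ are projections with $\E[\Omega_t\mid\mathcal{F}_{t-1}]=(q/d)I$. Thus $\E[e^{\Omega_t}\mid\mathcal{F}_{t-1}]\preceq(1+2q/d)I$. Repeated use of the Golden--Thompson inequality, $\Tr e^{A+A'}\le\Tr(e^Ae^{A'})$ for symmetric $A$ and $A'$, gives
\[
\E\Tr\exp\Big(\sum_{t\in\mathcal{B}_j}\Omega_t\Big)\le d\,e^{2nq/d}.
\]
By Markov's inequality, $d\sum_{t\in\mathcal{B}_j}\Omega_t\preceq(2nq+d\ell)I\preceq NI$ with probability at least $1-de^{-\ell}$. In that case, the second indicator in $\chi_t$ equals one throughout the block. A union bound over the blocks completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nuclear}]
By continuity, we may assume that $Z$ is invertible. Let $S=Z^{1/2}$ and $S_+=(Z+xx^\top)^{1/2}$. The matrix $S_+-S$ is positive semi-definite with trace $b$, so $u^\top S_+u\le u^\top Su+\beta^2b$. Moreover,
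\[
0\le\Tr\big[(S_+-S)S_+^{-1}(S_+-S)\big]=\Tr S_+-2\Tr S+\Tr(S_+^{-1}Z)=2b-x^\top S_+^{-1}x.
\]
By Cauchy--Schwarz,
\[
\ip xu^2\le(x^\top S_+^{-1}x)(u^\top S_+u)\le2b\,u^\top Su+2\beta^2b^2\le\Big(2\beta b+\frac{u^\top Su}{2\beta}\Big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:potential}]
Since $2\gamma N\le1$, we have $\gamma\bar H_j\preceq I$. Using $x\le2\log(1+x)$ on $[0,1]$,
\[
\gamma\Tr\bar H_j\le2\log\det(I+\gamma\bar H_j)=2\log\det U_{j+2}-2\log\det U_j.
\]
For $t\in\mathcal{B}_j$, we have $\norm{H_tU_j^{1/2}}^2=\norm{d^{-1}\sum_ix_{t,i}x_{t,i}^\top}\le1$, and so $\norm{U_j^{1/2}H_tU_j^{1/2}}\le\norm{U_j}^{1/2}$. Hence $\norm{U_{j+2}}\le\norm{U_j}+\norm{U_j}^{1/2}$, and $\norm{U_j}^{1/2}$ grows by at most one per update. Every $U_j$ therefore satisfies $\log\det U_j\le2d\log(T+1)\le2d\ell$. Telescoping along the two chains gives the claim.
\end{proof}

\section{Standard Results}
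\begin{lemma}[Multiplicative Concentration]\label{lem:chernoff}
Let $W_1,\dots,W_r\in[0,b]$ be adapted to a filtration, and let $\bar W_t$ be the conditional mean of $W_t$ given the past. For any $\ell>0$, each of the inequalities
\[
\sum_tW_t\le2\sum_t\bar W_t+b\ell,\qquad\sum_t\bar W_t\le2\sum_tW_t+2b\ell
\]
holds with probability at least $1-e^{-\ell}$.
\end{lemma}
\begin{proof}
On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(\sum_t(W_t-2\bar W_t)/b)$ and $\exp(\sum_t(\bar W_t/2-W_t)/b)$ have expectation at most one. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Lattice Smoothing]\label{lem:lattice}
Let $\ell\ge2$ and $a\in\mathbb{R}$. Let $\phi$ take values $w\in a+4\mathbb{Z}$ with probabilities proportional to $e^{-w^2/(2\ell)}$, and let $W\sim\mathcal{N}(0,\ell)$ be independent of $\phi$. Then $\Prob(\abs\phi>\ell)$, and the total variation distance between the law of $\phi+W$ and $\mathcal{N}(0,2\ell)$, are both at most an absolute constant times $e^{-\ell/4}$.
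\end{lemma}
\begin{proof}
Let $\varphi_v$ be the density of $\mathcal{N}(0,v)$. For $v\ge1$ and any $a'\in\mathbb{R}$, Poisson summation gives
\[
4\sum_{w\in a'+4\mathbb{Z}}\varphi_v(w)=1+2\sum_{r\ge1}e^{-\pi^2vr^2/8}\cos(\pi ra'/2)=1+\Oh(e^{-v}).
\]
The tail bound follows because $\varphi_\ell(w)\le\sqrt2\,e^{-\ell/4}\varphi_{2\ell}(w)$ for $\abs w>\ell$. The density of $\phi+W$ at $y$ is
\[
\frac{\sum_w\varphi_\ell(w)\varphi_\ell(y-w)}{\sum_w\varphi_\ell(w)}=\varphi_{2\ell}(y)\,\frac{\sum_w\varphi_{\ell/2}(w-y/2)}{\sum_w\varphi_\ell(w)}=\varphi_{2\ell}(y)\big(1+\Oh(e^{-\ell/2})\big),
\]
uniformly in $y$ and $a$, which gives the second claim.
\end{proof}

\end{document}
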